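# The Price of Static Weights for PAoI Violation Guarantees in Large Periodic Multi-Source Systems with Long Sampling Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much peak Age of Information (PAoI) performance is lost when a base station serves periodic sources at random, in proportion to fixed weights. We consider the long sampling period regime, i.i.d. transmission times of finite variance, and the large-system limit in which every slack (threshold minus sampling period) tends to infinity. Suppose that some scheduler keeps every violation probability at most $\epsilon$. With $G$ distinct thresholds, the best weights achieve only $(1+o(1))\epsilon^{1/G}$ in the worst case, as $\epsilon\to0$. With arbitrarily many thresholds, we determine the worst case exactly, for every $\epsilon$ and every bound on the ratio of the slacks, through an optimal stopping problem. When the ratio is unrestricted, the answer tends to $\exp(-e^{-\gamma})\approx0.57$ as $\epsilon\to0$, where $\gamma$ is Euler's constant. Finally, we show that if packets that are already late are served last, explicit static weights asymptotically meet every feasible vector of heterogeneous targets.

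## I. Introduction

Age of Information (AoI) measures how old a receiver's knowledge of a source is [2]. When many sources share a base station (BS), their ages depend on the scheduler. Randomized schedulers are attractive because they need only one number per source. For average AoI they also lose little. For example, Kadota et al. [3] proved that a stationary randomized policy is within a factor of two of optimal in a broad class of broadcast networks.

Applications with strict timeliness requirements need guarantees on violation probabilities. For periodic sources, Lin, Huang and Hsu [4] obtained such guarantees under deterministic scheduling. Lin, Lu, Hsu and Huang [1] then proposed serving each nonempty queue with probability proportional to a static weight. For long sampling periods, they bounded the PAoI violation probability through the Wallenius distribution and used the bound to choose weights. Their benchmark is the best weight vector, found by enumeration. This leaves a question about the framework itself: *how far is the best weight vector from the best scheduler?*

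Two other lines of work are close to this question. The first concerns achievable regions. Mitrani and Hine [5] studied parameterized schedulers that attain all feasible mean response times. Hou, Borkar and Kumar [6] and Du and de Veciana [7] characterized feasible deadline requirements for periodic traffic and met them with priorities that change from period to period. The second concerns weighted sampling without replacement, also called the Luce model. Rosén [8] found its asymptotic inclusion probabilities, and Borga, Chatterjee and Diaconis [9] found the limiting shape of the whole random order. Those results describe given weights, and our Lemma 2 is a uniform version of the approximation behind them. To our knowledge, the loss that remains after optimizing the weights has not been determined.

Our main contribution is to determine this loss for large systems with long sampling periods and a common target $\epsilon$. Theorem 1 gives the exact worst case for every bound on the ratio of the slacks. Even for ratio two, it exceeds $0.30$ for every $\epsilon>0$. Theorem 2 gives the law $\epsilon^{1/G}$ for $G$ groups of sources, so a square-root loss is possible with only two groups. Theorem 3 removes the loss asymptotically, for arbitrary heterogeneous targets, by adding one rule to the policy of [1].

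## II. System Model and Problem Formulation

Section II-A describes the network, and Section II-B defines the quantities that we compute.

### A. Network Model

As in [1], $n$ sources generate packets simultaneously every $b$ time units. The BS has a single-packet queue for each source and sends one packet at a time, without interruption. Transmission times are i.i.d. copies of a fixed nonnegative random variable $V$. We normalize $\mathbb E[V]=1$ and assume $\nu=\mathbb E[V^2]<\infty$.

Throughout, we adopt the long sampling period model of [1], in which each batch is cleared before the next arrives. It is exact for non-idling policies when $V\le b/n$, and is otherwise the idealization used in [1].

A *scheduler* may be randomized and may use the entire past. It does not know a transmission time before starting that transmission.

### B. Peak Age of Information and Problem Formulation

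Measure time from the start of a period, and let $C_i$ be the delivery time of source $i$. The PAoI of that update is $A_i=b+C_i$. For a threshold $x_i>b$, we call $d_i=x_i-b$ the *slack*. The violation probability is
$$v_i=\Pr(A_i\ge x_i)=\Pr(C_i\ge d_i).$$
An *instance* is a list of slacks $d_1\le\dots\le d_n$.

**Definition 1 (Optimal violation probabilities).** $\mathrm{OPT}$ is the infimum of $\max_i v_i$ over all schedulers. $\mathrm{WR}$ is the same infimum over the weighted randomized policies of Section III-A.

**Definition 2 (Price of static weights).** Let $\epsilon\in(0,1)$. A sequence of instances is *$\epsilon$-feasible* if $d_1\to\infty$ and $\limsup\mathrm{OPT}\le\epsilon$. Consider the supremum of $\limsup\mathrm{WR}$ over $\epsilon$-feasible sequences. We denote it by

- $\Psi(\epsilon,D)$ when the instances satisfy $d_n\le Dd_1$, where $1\le D\le\infty$;
- $\Phi(\epsilon,G)$ when the instances have at most $G$ distinct slacks.

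The scaling $b=nb'$, $x_i=nx_i'$ of [1], with fixed group thresholds $x_i'>b'$, is one way to have $d_1\to\infty$. The weights may depend on the instance arbitrarily. We write $p=1-\epsilon$, and all logarithms are natural.

## III. Randomized Scheduling Policy & PAoI Analysis

We recall the policy in Section III-A and give preliminary estimates in Section III-B. Sections III-C and III-D then determine $\Psi$ and $\Phi$, respectively.

### A. Randomized Scheduling Policy

Fix positive weights $\mu_1,\dots,\mu_n$, whose normalization is irrelevant. Whenever the BS is free, it picks a waiting source with probability proportional to its weight.

Put $z_i=1/\mu_i$, and give source $i$ an independent exponential clock $T_i$ of mean $z_i$. By memorylessness, the policy is equivalent to serving the sources in increasing order of their clocks. This representation is classical; see [9].

### B. PAoI Analysis

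We first describe what general schedulers can do. The following is a workload condition of the type used in [6].

**Lemma 1.** Under any scheduler, the expected number of transmissions started in $[0,t]$ is at most $t+\nu$. Consequently,
$$\sum_{j\le i}(1-v_j)\le d_i+\nu\quad\text{for all } i. \tag{1}$$
A sequence with $d_1\to\infty$ is $\epsilon$-feasible if and only if $\liminf\min_i d_i/i\ge p$.

*Proof:* See Appendix A. ∎

For weighted policies and $\delta\in(0,1)$, define
$$L=\log(1/\delta),\qquad M_\delta(z)=\sum_{j=1}^n\left(1-\delta^{z/z_j}\right).$$
Thus $M_\delta(z)$ is the expected number of clocks that ring by time $Lz$.

**Lemma 2.** For all weights and all $\eta\in(0,1)$,
$$M_\delta(z_i)\le(1-\eta)d_i\ \Longrightarrow\ v_i\le\delta+\frac{4\nu}{\eta^2d_i},$$
$$M_\delta(z_i)\ge(1+\eta)d_i\ \Longrightarrow\ v_i\ge\delta-\frac{4\nu}{\eta^2d_i}.$$
Let $z_{(1)}\le\dots\le z_{(n)}$ be the sorted values. If $d_1\to\infty$ and $\limsup\max_i v_i<\delta$ along a sequence of instances and weights, then
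$$M_\delta(z_{(i)})\le(1+o(1))\,d_i\quad\text{uniformly in } i. \tag{2}$$

*Proof:* See Appendix B. ∎

### C. PAoI Analysis for Arbitrarily Many Thresholds

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. exponential variables of mean one. Define a multiplicative random walk and its survival indicator by
$$X_k=\frac{L^k}{\xi_1\cdots\xi_k},\qquad I_k=\mathbf 1\{X_1\ge1,\dots,X_k\ge1\},$$
with $X_0=I_0=1$. Set
$$H(\delta,p)=\inf_{\tau}\mathbb E\left[p^{-\tau}I_\tau\right],$$
where $\tau\ge1$ ranges over bounded stopping times of $(\xi_k)$. This value is nonincreasing in both arguments.

**Theorem 1.** In the long sampling period model, for every $\epsilon\in(0,1)$ and $1\le D<\infty$,
$$\Psi(\epsilon,D)=\inf\{\delta\in(0,1):H(\delta,1-\epsilon)<1/D\}.$$
The value does not depend on the law of $V$. It is attained, as $n\to\infty$, by the instances
$$d_i=(1-\epsilon)\max\{i,\lceil n/D\rceil\}. \tag{3}$$

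*Proof:* See Appendix C. ∎

The walk appears for the following reason. Let $N(z)=\#\{j:z_j\le z\}$, and let $KF(z)=\mathbb E[F(Lz/\xi)]$ be the transition operator of the walk. Then
$$M_\delta=KN. \tag{4}$$
On the instances (3), condition (2) forces $N$ to decrease on average along the walk. Since $N$ is nondecreasing, this limits how strongly the walk can drift upward. The drift of $\log X_k$ is $\log L+\gamma$, which vanishes at $\delta=\exp(-e^{-\gamma})$.

The stopping problem can be solved in two limits.

**Corollary 1 (Unrestricted slacks).** For every $\epsilon\in(0,1)$,
$$\Psi(\epsilon,\infty)=\lim_{D\to\infty}\Psi(\epsilon,D)=\exp\left(-\max_{0<a<1}\left(\frac{1-\epsilon}{\Gamma(1-a)}\right)^{1/a}\right).$$
If $a$ is a maximizer, the weights $\mu_i=i^{-1/a}$ achieve this bound on every $\epsilon$-feasible sequence.

*Proof:* See Appendix D. ∎

**Corollary 2 (Small targets).** For $1<D<\infty$, $\Psi(\epsilon,D)$ decreases as $\epsilon\downarrow0$ to the unique solution $\delta_D$ of
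$$\sum_{k\ge1}\frac1k\Pr\left(\xi_1\cdots\xi_k>\left(\log\tfrac1\delta\right)^k\right)=\log D. \tag{5}$$
This solution satisfies $\delta_D\ge\exp\left(-1/(1-D^{-e})\right)$. Moreover,
$$\lim_{\epsilon\downarrow0}\Psi(\epsilon,\infty)=\lim_{D\to\infty}\delta_D=\exp(-e^{-\gamma})=0.5703\ldots$$

*Proof:* See Appendix E. ∎

### D. PAoI Analysis for a Fixed Number of Groups

The instances (3) use many thresholds. With a fixed number of groups, the price does vanish with $\epsilon$, but slowly.

**Theorem 2.** In the long sampling period model, let $G\ge1$ and $\rho=\epsilon^{1/G}$. Then
$$\rho\left(1-G\rho-\rho^{1/(G+1)}\right)\le\Phi(\epsilon,G)\le\rho+\rho^2+\dots+\rho^G.$$
In particular, for fixed $G$, we have $\Phi(\epsilon,G)=(1+o(1))\epsilon^{1/G}$ as $\epsilon\to0$.

*Proof:* See Appendix F. ∎

## IV. Randomized Scheduling Weight Design

Theorems 1 and 2 apply to every method of choosing weights, so avoiding the loss requires a change to the policy. A small change suffices.

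**Deferral rule.** At time $t$, call a waiting source *live* if $d_i>t$. The BS picks among the live sources with probability proportional to their weights. When none is live, it sends the remaining packets in any order.

Every packet is still delivered, and the weights remain static. We now allow individual targets $\epsilon_i\in[0,1)$.

> **Weight design under deferral.** Fix $\eta\in(0,1)$.
>
> 1. Put $\alpha=\eta^3$ and $t_k=(1+\alpha)^k$ for $k\in\mathbb Z$. Define the class $k(j)$ of source $j$ by $t_{k(j)-1}<d_j\le t_{k(j)}$.
> 2. Put $p_j=(1-\eta)(1-\epsilon_j)$ and $u_{k(n)}=1$.
> 3. For $k=k(n),k(n)-1,\dots$, give each source $j$ of class $k$ the weight $\mu_j=-\log(1-p_j)/u_k$. Then let $u_{k-1}$ be the smallest $u\in[(1-\eta)u_k,u_k]$ with
> $$\sum_{j:\,k(j)\ge k}\left(e^{-\mu_ju}-e^{-\mu_ju_k}\right)\le t_k-t_{k-1}. \tag{6}$$

The number $u_k$ is the clock value that the BS should have reached by real time $t_k$. Condition (6) says that the work planned between two clock values fits in the corresponding time interval. The restriction $u\ge(1-\eta)u_k$ prevents much of a source's service from being planned just before its threshold.

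All weights are known after $O(1+\eta^{-3}\log(d_n/d_1))$ monotone one-dimensional searches. Each evaluation of (6) costs $O(n)$.

**Theorem 3.** In the long sampling period model, suppose that $\sum_{j\le i}(1-\epsilon_j)\le d_i$ for all $i$. Under the deferral rule, the weights above give
$$v_i\le\epsilon_i+3\eta+\frac{144\nu}{\eta^9d_i}\quad\text{for all } i.$$

*Proof:* See Appendix G. ∎

**Corollary 3.** If $d_1>1$ and some scheduler meets the targets $(\epsilon_i)$, then static weights with deferral achieve $v_i\le\epsilon_i+148\nu\,d_1^{-1/10}$ for all $i$.

*Proof:* Multiply each $1-\epsilon_j$ by $d_1/(d_1+\nu)$. This raises each target by at most $\nu/d_1$, and by (1) the new targets satisfy the hypothesis of Theorem 3. Take $\eta=d_1^{-1/10}$ and use $\nu\ge1$. ∎

## V. Numerical Results and Discussion

The table evaluates the proved bounds at $\epsilon=10^{-6}$. Its entries are worst-case large-system limits, not simulation results.

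| Instances | Best static weights | Static weights with deferral |
|---|---|---|
| One threshold | $10^{-6}$ | $10^{-6}$ |
| Two thresholds | between $8.9\times10^{-4}$ and $1.01\times10^{-3}$ | $10^{-6}$ |
| Three thresholds | between $6.5\times10^{-3}$ and $1.02\times10^{-2}$ | $10^{-6}$ |
| Slacks within a factor of two | above $0.30$ | $10^{-6}$ |
| Unrestricted slacks | above $0.57$ | $10^{-6}$ |

The loss concerns systems whose thresholds are close to capacity. If all slacks in an $\epsilon$-feasible sequence are enlarged by a fixed factor greater than $1/(1-\epsilon)$, the strict order $1,\dots,n$ has vanishing violation probabilities. That order is a limit of weighted policies.

The order of limits also matters: the system grows first, and then $\epsilon\to0$. Indeed, let $S_i$ be the sum of the first $i$ transmission times. Under any scheduler, one of the sources $1,\dots,i$ finishes no earlier than $S_i$, so $\Pr(S_i\ge d_i)\le\sum_{j\le i}v_j$. The left side is the violation probability under the strict order, and hence $\mathrm{WR}\le n\,\mathrm{OPT}$. Thus $\mathrm{WR}$ and $\mathrm{OPT}$ have the same exponential decay rate in $n$, and the decay rate used in [1] cannot reveal the gap between them.

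## VI. Conclusion

For large systems with long sampling periods, we determined the worst-case price of scheduling with static weights under a common violation target. For small targets it is asymptotic to $\epsilon^{1/G}$ with $G$ groups, and it tends to $\exp(-e^{-\gamma})$ with unrestricted thresholds. Deferring late packets removes this price asymptotically. We have not optimized the rate or the constant in Corollary 3, and that bound is not useful for small systems. Sharp finite-size bounds and shorter sampling periods remain open.

## Appendix A: Proof of Lemma 1

The successive transmission times are i.i.d. under any scheduler. Extend them to an infinite i.i.d. sequence with partial sums $S_k$. Transmission $k+1$ starts no earlier than $S_k$. Lorden's inequality [10] states that $\mathbb E\,\#\{k\ge0:S_k\le t\}\le t+\nu$, which proves the first claim. Every source $j\le i$ that is on time starts by $d_i$, which gives (1).

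By (1), $(1-\mathrm{OPT})\,i\le d_i(1+\nu/d_1)$. This proves the "only if" part.

Conversely, fix $q\in(0,p)$. Mark each source independently with probability $q$, and serve the marked sources first, in index order. Given that $i$ is marked, $C_i$ has mean at most $1+qi$ and variance at most $\nu(1+qi)$. For some fixed $\eta>0$, eventually $1+qi\le(1-\eta)d_i$ for all $i$. Chebyshev's inequality gives $\max_i v_i\le1-q+o(1)$. Let $q\uparrow p$. ∎

## Appendix B: Proof of Lemma 2

We may assume $d_i\ge2/\eta$, since otherwise both bounds are trivial. Let $V_j$ be the transmission time of source $j$, and put
$$Z=V_i+\sum_{j\ne i}V_j\mathbf 1\{T_j\le Lz_i\}.$$
Then $M_\delta(z_i)\le\mathbb EZ\le M_\delta(z_i)+1$ and $\operatorname{Var}Z\le\nu\,\mathbb EZ$.

If $T_i\le Lz_i$, then $C_i\le Z$. The complementary event has probability $\delta$, and on it $C_i\ge Z$. Hence
$$\delta-\Pr(Z<d_i)\le v_i\le\delta+\Pr(Z\ge d_i).$$
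Under the first hypothesis, $\mathbb EZ\le(1-\eta/2)d_i$. Under the second, $\mathbb EZ\ge d_i$ and $\mathbb EZ-d_i\ge\eta\,\mathbb EZ/2$. Chebyshev's inequality gives both bounds.

For (2), fix $\eta$. By the second bound, eventually $M_\delta(z_j)<(1+\eta)d_j$ for all $j$. Among the sources $1,\dots,i$, some $j$ has $z_j\ge z_{(i)}$. Therefore $M_\delta(z_{(i)})\le M_\delta(z_j)<(1+\eta)d_i$. ∎

## Appendix C: Proof of Theorem 1

The set in the theorem is nonempty, because $\tau=1$ gives $H(\delta,p)\le(1-\delta)/p$.

**Upper bound.** Suppose that $H(\delta,p)<1/D$. A bounded stopping time witnesses this, so $H(\delta,q)<1/D$ for some $q\in(0,p)$.

*Step 1: a weight profile.* On $(0,\infty)$, define $F_0(z)=\mathbf 1\{z\ge1\}$ and
$$F_{k+1}(z)=\mathbf 1\{z\ge1\}\min\left\{1,\max\left\{\frac1D,\frac{KF_k(z)}q\right\}\right\}.$$
Each $F_k$ is nondecreasing, and $F_{k+1}\le F_k$ by induction. By dominated convergence, the limit $F$ is a fixed point of the recursion. Since $F$ is bounded and monotone and $\xi$ has a density, $KF$ is continuous. Hence $F$ is continuous on $[1,\infty)$.

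Both $F$ and $KF$ tend to some $c\ge1/D$ at infinity. The recursion gives $c=\min\{1,c/q\}$, so $c=1$. Thus $KF(z)\ge q$, and so $F(z)=1$, for all large $z$.

We claim that $KF(1)\le q/D$. Otherwise $KF(z)/q>1/D$ for all $z\ge1$, and therefore $F\le KF/q$ there. Since $F$ vanishes below $1$, we have $I_{k+1}F(X_{k+1})=I_kF(X_{k+1})$. It follows that $q^{-k}I_kF(X_k)$ is a submartingale. Every bounded $\tau\ge1$ then satisfies
$$\mathbb E[q^{-\tau}I_\tau]\ge\mathbb E[q^{-\tau}I_\tau F(X_\tau)]\ge KF(1)/q>1/D,$$
which contradicts the choice of $q$.

*Step 2: the weights.* Take $z_i=\min\{z\ge1:F(z)\ge i/n\}$. Then $N\le nF$.

If $z_i=1$, the claim gives $KF(z_i)\le q/D$. If $z_i>1$, then for $1\le z<z_i$ we have $F(z)<i/n\le1$, so $KF(z)\le qF(z)<qi/n$. Continuity gives $KF(z_i)\le qi/n$. By (4),
$$M_\delta(z_i)\le q\max\{i,n/D\}.$$
On an $\epsilon$-feasible sequence with $d_n\le Dd_1$, Lemma 1 and $d_i\ge d_n/D$ give $d_i\ge(p-o(1))\max\{i,n/D\}$. Since $q<p$, Lemma 2 yields $\limsup\mathrm{WR}\le\delta$.

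**Lower bound.** Take the instances (3), and put $m=\lceil n/D\rceil$. They satisfy $d_n\le Dd_1$ and are $\epsilon$-feasible by Lemma 1. It suffices to show that $H(\delta,p)<1/D$ whenever $\liminf\mathrm{WR}<\delta<1$.

*Step 1: a strict inequality.* Choose $\delta_1$ with $\liminf\mathrm{WR}<\delta_1<\delta$. Along a subsequence, (2) provides weights such that
$$i-M_{\delta_1}(z_{(i)})\ge(\epsilon-o(1))\,i\quad\text{for all } i\ge m.$$
Write
$$i-M_{\delta_1}(z_{(i)})=\sum_{j\le i}\delta_1^{z_{(i)}/z_{(j)}}-\sum_{j>i}\left(1-\delta_1^{z_{(i)}/z_{(j)}}\right).$$
Let $\lambda=\delta/\delta_1>1$. Replacing $\delta_1$ by $\delta$ multiplies the first sum by at least $\lambda$, because its exponents are at least one. It does not increase the second sum, which is nonnegative. Thus
$$i-M_\delta(z_{(i)})\ge\lambda\left(i-M_{\delta_1}(z_{(i)})\right)\ge(\lambda\epsilon-o(1))\,i.$$
Fix $q$ with $\max\{0,1-\lambda\epsilon\}<q<p$. For large $n$ in the subsequence,
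$$KN(z_{(i)})\le q(i-1)\quad\text{for all } i\ge m. \tag{7}$$

*Step 2: a supermartingale.* Rescale the weights so that $z_{(m)}=1$. Then $KN(1)\le qm$. For $1\le z<z_{(n)}$, apply (7) with $i=N(z)+1$. Since $z_{(i)}>z$, we obtain $KN(z)\le qN(z)$.

Let $\tau$ be the first $k\ge1$ with $X_k\ge z_{(n)}$, and put $Y_k=q^{-k}I_kN(X_k)$. The preceding inequalities show that $(Y_{k\wedge\tau})_{k\ge1}$ is a nonnegative supermartingale with $\mathbb EY_1\le m$.

We have $N(X_\tau)=n$ when $\tau<\infty$, and $N(X_k)\ge m$ when $I_k=1$. Therefore
$$\mathbb E[q^{-\tau}I_\tau;\,\tau\le k]\le m/n,\qquad \Pr(I_k=1,\ \tau>k)\le q^k.$$
Using the bounded stopping time $\tau\wedge k$ gives
$$H(\delta,p)\le\frac qp\cdot\frac mn+\left(\frac qp\right)^k.$$
Let $k\to\infty$ and then $n\to\infty$. We obtain $H(\delta,p)\le q/(pD)<1/D$. ∎

## Appendix D: Proof of Corollary 1

The function $(p/\Gamma(1-a))^{1/a}$ tends to zero at both ends of $(0,1)$, so it has a maximum $L^*$. Also,
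$$\mathbb E[(L/\xi)^a]=L^a\Gamma(1-a)\quad(0\le a<1),$$
and this expectation is infinite for $a\ge1$.

Suppose first that $L<L^*$. Let $a$ be a maximizer and take $z_i=i^{1/a}$. Then $N(z)\le z^a$, so $M_\delta(z_i)\le iL^a\Gamma(1-a)$ by (4). Since $L^a\Gamma(1-a)<p$, Lemmas 1 and 2 give $\limsup\max_iv_i\le\delta$ on every $\epsilon$-feasible sequence. Hence $\Psi(\epsilon,\infty)\le e^{-L^*}$.

Suppose next that $L>L^*$. Then
$$\kappa:=\min_{0\le a<1}L^a\Gamma(1-a)>p.$$
The Cramér–Chernoff theorem [11] states that a random walk $W_k$ with i.i.d. steps satisfies $\Pr(W_k\ge0)^{1/k}\to\inf_{a\ge0}\mathbb Ee^{aW_1}$. Thus $\Pr(X_k\ge1)^{1/k}\to\kappa$.

If $k$ real numbers have a nonnegative sum, some cyclic shift has all partial sums nonnegative: start just after a minimal partial sum. Hence $\mathbb EI_k\ge\Pr(X_k\ge1)/k$, and there is an $r\ge1$ with $\mathbb EI_r\ge p^r$.

Starting the walk above $1$ only helps it survive. So $(p^{-jr}I_{jr})_{j\ge0}$ is a submartingale starting at one. For a bounded stopping time $\tau$, put $J=\lceil\tau/r\rceil$. Optional stopping gives
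$$1\le\mathbb E[p^{-Jr}I_{Jr}]\le p^{-r}\,\mathbb E[p^{-\tau}I_\tau].$$
Thus $H(\delta,p)\ge p^r$. By Theorem 1 and the monotonicity of $H$, we have $\Psi(\epsilon,D)\ge\delta$ for all $D\ge p^{-r}$. Letting $L\downarrow L^*$ completes the proof. ∎

## Appendix E: Proof of Corollary 2

Let $\Sigma(\delta)$ be the left side of (5). Sparre Andersen's identity [12, Section XII.7] states that a random walk with i.i.d. steps satisfies
$$\Pr(W_k\ge0\text{ for all }k\ge1)=\exp\Big(-\sum_{k\ge1}\tfrac1k\Pr(W_k<0)\Big).$$
Interchanging two infima gives
$$\inf_{p<1}H(\delta,p)=\inf_\tau\mathbb EI_\tau=\Pr(X_k\ge1\text{ for all }k)=e^{-\Sigma(\delta)}.$$
By Theorem 1, $\Psi(\epsilon,D)$ therefore decreases to $\inf\{\delta:\Sigma(\delta)>\log D\}$.

Put $\delta_\infty=\exp(-e^{-\gamma})$. For $a>0$, the $k$th probability in (5) is at most $(\Gamma(1+a)L^{-a})^k$. If $\delta<\delta_\infty$, the base is below one for small $a$, because its logarithmic derivative at zero is $-\gamma-\log L<0$. By dominated convergence, $\Sigma$ is finite and continuous on $(0,\delta_\infty)$ and tends to zero at $0$. It is strictly increasing there.

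At $\delta_\infty$, the probabilities in (5) tend to $1/2$ by the central limit theorem. By monotone convergence, $\Sigma(\delta)\to\infty$ as $\delta\uparrow\delta_\infty$. This proves that $\delta_D$ exists, is unique, and tends to $\delta_\infty$.

Next, condition on $\xi_2,\dots,\xi_k$ and use $e^{-x}\le1/(ex)$. This gives
$$\Pr(\xi_1\cdots\xi_k>L^k)\le L^{-k}/e.$$
If $L=\log(1/\delta_D)>1$, summing gives $\log D\le-e^{-1}\log(1-1/L)$. Equivalently, $L\le1/(1-D^{-e})$. This last inequality also holds when $L\le1$.

Finally, $\log\Gamma(1-a)$ is convex, vanishes at zero and has slope $\gamma$ there. Hence $\sup_{0<a<1}\Gamma(1-a)^{-1/a}=e^{-\gamma}$. Corollary 1 now gives $\Psi(\epsilon,\infty)\to\delta_\infty$. ∎

## Appendix F: Proof of Theorem 2

Number the groups by increasing slack. Let $n_g$ be the size of group $g$, and put $i_g=n_1+\dots+n_g$.

**Upper bound.** Call $g$ a *leader* if $n_g\rho^{-g}>n_h\rho^{-h}$ for all $h<g$. In particular, group 1 is a leader. A *block* consists of a leader and the following groups, up to but excluding the next leader. Serve the blocks in order, with a uniformly random order inside each. For each instance, this is the limit as $R\to\infty$ of giving weight $R^{-s}$ to every source of block $s$.

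Consider the block led by $g$. Every group $h$ in this block or an earlier one satisfies $n_h\le\rho^{h-g}n_g$. Let $r$ be the number of sources in the block outside group $g$. The position of each source of the block is uniform on $\{i_{g-1}+1,\dots,i_g+r\}$, and its slack is at least $d_{i_g}$.

By Lemma 1, $d_{i_g}\ge(p-o(1))i_g$. By the law of large numbers, all positions up to $(1-o(1))d_{i_g}$ finish before $d_{i_g}$ with probability $1-o(1)$. Since $i_g/n_g$ is bounded, the violation probability of each source in the block is at most
$$\frac{\epsilon i_g+r}{n_g}+o(1)\le\rho^G\sum_{h=1}^g\rho^{h-g}+\sum_{h=g+1}^G\rho^{h-g}+o(1)=\sum_{s=1}^G\rho^s+o(1).$$

**Lower bound.** Take $n_g=\lfloor s\rho^{g-1}\rfloor$, give group $g$ the slack $p\,i_g$, and let $s\to\infty$. This sequence is $\epsilon$-feasible by Lemma 1.

Suppose that $\liminf\mathrm{WR}<\delta=c\rho$ with $0<c<1$. Pass to a subsequence and weights for which (2) holds, and put $\zeta_g=z_{(i_g)}$. Since $z_{(j)}\le\zeta_h$ for $j\le i_h$,
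$$\sum_{h=1}^G n_h\left(1-\delta^{\zeta_g/\zeta_h}\right)\le M_\delta(\zeta_g)\le(p+o(1))\,i_g.$$
Dividing by $s$, rearranging and using $i_g/s\ge1-o(1)$ gives
$$\sum_{h\le g}\rho^{h-1}\delta^{\zeta_g/\zeta_h}\ge\epsilon+\sum_{h>g}\rho^{h-1}\left(1-\delta^{\zeta_g/\zeta_h}\right)-o(1). \tag{8}$$

Let $g$ be the first index with $\zeta_{g+1}<(G+1)\zeta_g$, or let $g=G$ if there is none. For $h<g$ we have $\zeta_g/\zeta_h\ge G+1$. So the left side of (8) is at most
$$c\rho^g+G\rho^{G+1}\le\rho^g(c+G\rho).$$
The right side is at least $\rho^g(1-\rho^{1/(G+1)})-o(1)$. To see this, keep the term $h=g+1$ if $g<G$, and the term $\epsilon=\rho^G$ if $g=G$. Hence $c\ge1-G\rho-\rho^{1/(G+1)}$, which proves the lower bound. ∎

## Appendix G: Proof of Theorem 3

The deferral policy can be realized as follows. Scan the sources in increasing order of their clocks $T_j$. Transmit a source if it is live when reached, and otherwise skip it until the scan ends. Skipped sources never become live again. By memorylessness, each selection therefore has the required distribution.

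Continue the recursion for $u_k$ over all integers $k\le k(n)$. Call $j$ *punctual* if $T_j\le u_{k(j)}$, an event of probability $p_j$. Let $Y_k$ be the total transmission time of the punctual sources with $T_j\le u_k$, and put $Q_k=\mathbb EY_k$. By independence, $\operatorname{Var}Y_k\le\nu Q_k$. The left side of (6) at $u=u_{k-1}$ equals $Q_k-Q_{k-1}$, so
$$Q_k-Q_l\le t_k-t_l\quad(l\le k). \tag{9}$$

*Step 1: $Q_k\le t_k$ for all $k$.* We use downward induction, starting from $Q_{k(n)}=\sum_jp_j\le d_n\le t_{k(n)}$. If (6) holds with equality at $u_{k-1}$, the induction step is immediate.

Otherwise $u_{k-1}=(1-\eta)u_k$. For $k(j)\ge k$ we have $e^{-\mu_ju_k}\ge1-p_j\ge\eta$. Hence
$$e^{-\mu_ju_{k-1}}-e^{-\mu_ju_k}\ge\eta^2\mu_ju_k\ge\eta^2\left(1-e^{-\mu_ju_{k-1}}\right).$$
Using (6) and the hypothesis of the theorem,
$$Q_{k-1}=\sum_{k(j)<k}p_j+\sum_{k(j)\ge k}\left(1-e^{-\mu_ju_{k-1}}\right)\le(1-\eta)t_{k-1}+\frac{\alpha t_{k-1}}{\eta^2}=t_{k-1}.$$

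*Step 2: three likely events.* Fix a source $i$ of class $k$, and put $t=t_{k-2}$. Then $(1+\alpha)t<d_i\le4t$. We may assume $t\ge\nu$, since otherwise the claimed bound exceeds one. Consider the following events:

- (a) $T_i\le u_{k-2}$;
- (b) $|Y_l-Q_l|\le\alpha t/3$ for all $l\le k-2$;
- (c) every transmission started by time $t$ lasts at most $\alpha t/3$.

Since $u_{k-2}\ge(1-\eta)^2u_k$, concavity of $1-e^{-x}$ shows that (a) has probability at least
$$(1-\eta)^2p_i\ge1-\epsilon_i-3\eta.$$
By Step 1 and Chebyshev's inequality, (b) fails with probability at most
$$\frac{9\nu}{\alpha^2t^2}\sum_{l\le k-2}t_l\le\frac{18\nu}{\alpha^3t}.$$
A transmission time is independent of the decision to start it. By Lemma 1 and Markov's inequality, (c) therefore fails with probability at most
$$(t+\nu)\frac{9\nu}{\alpha^2t^2}\le\frac{18\nu}{\alpha^3t}.$$

*Step 3: on these events, source $i$ is on time.* Let $\theta$ be the time at which the scan reaches $i$. By (a), source $i$ is punctual. If only punctual sources were transmitted earlier, then
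$$\theta+V_i\le Y_{k-2}\le t+\alpha t/3.$$

Otherwise, let $j$ be the last unpunctual source transmitted before the scan reaches $i$, and let $l=k(j)$. Then $u_l<T_j<T_i\le u_{k-2}$, so $l<k-2$. Source $j$ was live when chosen, so it started before $d_j\le t_l$. All later transmissions before the scan reaches $i$, and $i$ itself, belong to punctual sources with clocks in $(u_l,u_{k-2}]$. By (b), (c) and (9),
$$\theta+V_i\le t_l+V_j+Y_{k-2}-Y_l\le t_l+(t-t_l)+\alpha t.$$

In both cases $\theta+V_i\le(1+\alpha)t<d_i$. Thus $i$ is live when reached and finishes on time. Adding the three failure probabilities gives
$$v_i\le\epsilon_i+3\eta+\frac{36\nu}{\alpha^3t}\le\epsilon_i+3\eta+\frac{144\nu}{\eta^9d_i}.\qquad∎$$
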